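\documentclass[a4paper,11pt,DIV=11,abstract=on]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,mathtools,hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\eps}{\varepsilon}
\newcommand{\dx}{\,\mathrm d}
\newcommand{\tT}{\mathrm T}
\newcommand{\D}{\mathsf D}
\newcommand{\I}{\mathbf I}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cO}{\overline\Omega}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\BV}{BV}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Orientation Images Determine the Deformation:\\ A Brenier Theorem with Prescribed Rotation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
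In the registration of electron backscatter diffraction (EBSD) images, a transformation moves the pixels and also turns their crystal orientations by the polar rotation of its Jacobian.
We show that this rule, together with the Jacobian determinant, is a well-posed problem for large planar deformations.
First, we prove that the transformation is unique and depends stably on the data. This requires neither image texture nor boundary values, and it covers polycrystals with arbitrary grain shapes.
Second, we prove that any two smooth fields of in-plane orientations are matched by exactly one diffeomorphism with prescribed mass transport, provided that both boundaries are strictly convex relative to the crystal lattice. No condition is needed in the interior, and the conclusion fails if a boundary has a concave point.
For constant orientations this is the planar theorem of Brenier, Delano\"e, Caffarelli and Urbas, but in general no potential is available.
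As a consequence, the total generalized variation and second order total variation models for EBSD registration recover area preserving deformations as noise and regularization vanish.
\end{abstract}

\section{Introduction}

Image registration asks for the transformation that carries one image into another.
For gray values, it has been clear since Horn and Schunck \cite{HS} that the images alone do not determine it. Motion along level lines is invisible, and so is any motion within a region of constant intensity.
Prescribing the local change of area does not remove this aperture problem, so the prior has to supply what the data leave open.

EBSD images take their values in $\SO(3)/\mathcal S$, where $\mathcal S$ is the symmetry group of a crystal.
Following the finite strain reorientation of diffusion tensors \cite{APBG}, Gr\"af, Neumayer, Hielscher, Steidl, Liesegang and Beck \cite{G} proposed to match two such images by
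\begin{equation}\label{eq:reg}
I_2\circ\varphi=R_\varphi I_1,
\end{equation}
where $R_\varphi$ is the rotation in the polar decomposition of $\nabla\varphi$.
They combined the resulting data term with a penalty on $\det\nabla\varphi$ and a higher order prior, and proved existence of minimizers for two versions of the model.
In their experiments, the motion is recovered accurately even inside a region of constant orientation.
Their analysis does not address whether \eqref{eq:reg} determines the transformation, whether it can be satisfied, or whether minimizers approximate the true deformation.

In this paper, we answer these three questions.
\begin{itemize}
\item \emph{There is no aperture problem.}
Let a bi-Lipschitz map onto a disc-like domain satisfy \eqref{eq:reg}. Under a mild condition on $I_2$, it is the only $W^{1,2}$ map into that domain which satisfies \eqref{eq:reg} and has the same Jacobian determinant.
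The condition holds for almost every choice of orientations in a piecewise constant image, including a single crystal.
Uniqueness comes with global stability estimates (Theorem~\ref{thm:ebsd}).
\item \emph{The rotation can be prescribed.}
Given smooth angle fields $\theta_1,\theta_2$ and densities $\rho_1,\rho_2$ of equal mass on two simply connected domains, exactly one diffeomorphism transports $\rho_1$ to $\rho_2$ and has rotation angle $\theta_2\circ\varphi-\theta_1$.
We only assume that each boundary has curvature larger than the tangential derivative of $\theta_k$. Up to the case of equality, this assumption is necessary for solvability with all densities (Theorem~\ref{thm:exist}).
\item \emph{The models recover the deformation.}
Almost minimizers of the models in \cite{G} converge to an area preserving ground truth (Theorem~\ref{thm:recover}). For in-plane orientations, the unregularized energy has no spurious local minimizers among diffeomorphisms (Theorem~\ref{thm:local}).
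\end{itemize}

A radial example shows the mechanism.
On the unit disc, every twist $re^{i\phi}\mapsto re^{i(\phi+a(r))}$ preserves area and leaves all radial gray value images unchanged.
Its rotation angle, however, is $a+\arctan(ra'/2)$. Thus \eqref{eq:reg} is a differential equation for $a$, and it has only one solution that is regular at the origin.
Our results say that the same happens without any symmetry, however many turns the transformation makes.

Recovering a deformation from the \emph{stretch} factor of its gradient is a classical subject, see \cite{FJM,Lo} for quantitative results.
Much less is known about the rotation factor.
Compatibility relations go back to Shield \cite{Sh}, and it was announced in \cite{APS} that every sufficiently smooth planar rotation field belongs to some deformation.
Energies involving derivatives of $R_\varphi$ were recently minimized in \cite{CGN}.
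The closest uniqueness results are those of Zhao, Zhou and Liao \cite{ZZL}, who prescribe determinant, curl and boundary values. They prove uniqueness under structural conditions and show that it fails in general.
With the polar rotation in place of the curl, the size of the deformation is unrestricted, boundary values are not needed, and the data may depend on the unknown map.

For $\theta_1=\theta_2=0$, our existence problem asks for the Brenier map \cite{Br}. Its smoothness between uniformly convex domains is due to Delano\"e \cite{De}, Caffarelli \cite{Ca96} and Urbas \cite{Ur}.
This theory has been extended to other costs and generating functions \cite{TW,JT} and to minimal Lagrangian maps \cite{Wo,Bre}. For recent results on nonconvex planar domains, see \cite{RS}.
In all these settings, the map comes locally from a scalar potential.
Our rotation condition says that the form $\operatorname{Re}(e^{i(\theta_1(x)-\theta_2(y))}\mathrm d\bar x\wedge \mathrm dy)$ vanishes on the graph. No positive multiple of this form is closed unless both angles are harmonic, so we have to work with the first order system itself.

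Several ideas are borrowed.
Viewing the graph as a pseudoholomorphic curve follows Wolfson \cite{Wo} and Labourie \cite{La}. The barrier in Lemma~\ref{lem:oblique} adapts the obliqueness estimates in \cite{De,Ur,Bre}, and Appendix~\ref{app} adapts Caffarelli's counterexample \cite{Ca92}.
Functions that are convex along a nontrapping flow are familiar from \cite{DH}.
The degree argument in Section~\ref{sec:unique} is in the spirit of the Alexandrov--Bakelman--Pucci estimate and of the Knothe--Gromov proof of the isoperimetric inequality.

Section~\ref{sec:pre} fixes the notation and the class of images.
Uniqueness and stability are treated in Section~\ref{sec:unique}, and existence in Section~\ref{sec:exist}.
We return to the variational models in Section~\ref{sec:models} and close with open questions in Section~\ref{sec:concl}.

\section{Preliminaries}\label{sec:pre}

We identify $\R^2$ with $\C$, write $a\cdot b=\operatorname{Re}(\bar ab)$, and denote the rotation by the angle $\theta$ by $R(\theta)$.
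Matrices carry the Frobenius norm, and $\I$ is the identity matrix.
We use $\|u\|_q=(\int|u|^q)^{1/q}$ also for $0<q<1$.
Positive constants $c,C$ may change from line to line.
For symmetric positive definite $2\times2$ matrices, the inequality of arithmetic and geometric means gives
\begin{equation}\label{eq:amgm}
\tr(AB)\ge2\sqrt{\det A\,\det B}.
\end{equation}

Let $\Omega_1,\Omega_2\subset\R^2$ be bounded Lipschitz domains.
We call $\Omega_2$ \emph{disc-like} if an orientation preserving $C^2$ diffeomorphism, defined near $\cO_2$, maps it onto a convex domain.
Rectangles and their smooth deformations are disc-like.
So are all smooth simply connected domains, because their Riemann maps are diffeomorphisms up to the boundary \cite[Ch.~3]{Po}.
Our class of transformations is
\[
\mathcal A\coloneqq\{\varphi\in W^{1,2}(\Omega_1,\cO_2): J_\varphi\coloneqq\det\nabla\varphi>0\text{ a.e.}\}.
\]
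Its elements need not be injective or surjective.
We write $\nabla\varphi=R_\varphi V_\varphi$ with $R_\varphi\in\SO(2)$ and $V_\varphi$ symmetric positive definite. The angle of $R_\varphi$ is $\arg\partial_z\varphi$, where $2\partial_z\varphi=\dv\varphi+i(\partial_1\varphi_2-\partial_2\varphi_1)$.

Let $\mathcal S\subset\SO(3)$ be a finite group, and let $d$ be the distance on $\SO(3)/\mathcal S$ induced by the geodesic distance of the Frobenius norm.
The group $\SO(2)$ acts isometrically from the left, by rotations about the specimen normal.
For Borel images $I_k\colon\cO_k\to\SO(3)/\mathcal S$, the residual in \eqref{eq:reg} is
\[
d_\varphi\coloneqq d(R_\varphi I_1,I_2\circ\varphi).
\]
We call $I_2$ \emph{rotation sensitive} if there is $\Lambda>0$ such that
\begin{equation}\label{eq:sens}
|R-\I|\le\Lambda\bigl(d(RI_2(y),I_2(y'))+|y-y'|\bigr),\qquad R\in\SO(2),\quad y,y'\in\cO_2 .
\end{equation}
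This asks neither for contrast nor for continuity, as the next lemma shows.

\begin{lemma}\label{lem:grains}
Let $\cO_2$ be partitioned into finitely many Borel sets $G_l$, and let $I_2=Q_l$ on $G_l$ with Lipschitz maps $Q_l\colon\overline G_l\to\SO(3)/\mathcal S$.
Suppose that $RQ_l(y)=Q_m(y)$, with $R\in\SO(2)$ and $y\in\overline G_l\cap\overline G_m$, only occurs for $l=m$ and $R=\I$.
Then $I_2$ is rotation sensitive.
\end{lemma}

\begin{proof}
Otherwise there are indices $l,m$ and convergent sequences $R_n$, $y_n\in G_l$, $y_n'\in G_m$ that violate \eqref{eq:sens} with constants $\Lambda_n\to\infty$.
Passing to the limit gives $l=m$ and $R_n\to\I$.
Since $\mathcal S$ is finite, $d(RQ,Q)\ge|R-\I|$ for all $Q$ and all $R$ near $\I$. Hence
$|R_n-\I|\le d(R_nQ_l(y_n),Q_l(y_n'))+C|y_n-y_n'|$ for large $n$, a contradiction.
\end{proof}

For constant $Q_l$, the hypothesis holds if the specimen normal is not a symmetry axis of any grain and no two grains differ by a rotation about this normal. This is true for almost all choices of the $Q_l$, whatever the shapes of the grains.

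Besides Schauder theory \cite[Ch.~6]{GT}, we need the following planar estimate, see \cite{Ni} and \cite[Sec.~12.2]{GT}.

\begin{theorem}\label{thm:nir}
Let $\Omega\subset\R^2$ be smooth and bounded. Let $u\in C^2(\cO)$ solve $\tr(A\nabla^2u)=f$, where $A(x)$ is symmetric with eigenvalues in $[\lambda,1/\lambda]$.
Then there is $\gamma=\gamma(\lambda,\Omega)>0$ such that $\|u\|_{C^{1,\gamma}(K)}\le C(\lambda,\Omega,K)(\|u\|_\infty+\|f\|_\infty)$ for compact $K\subset\Omega$.
If $u=0$ on $\partial\Omega$, this also holds for $K=\cO$.
\end{theorem}

\section{Uniqueness and Stability of the Transformation}\label{sec:unique}

\subsection{A Rigidity Estimate}

We first show that rotation and determinant control the map.
It is essential that the constant $\Lambda$ below may be arbitrarily large.

\begin{theorem}\label{thm:rigid}
Let $\Omega_2$ be disc-like, let $\psi\in\mathcal A$ be a bi-Lipschitz map of $\Omega_1$ onto $\Omega_2$, and let $\Lambda>0$.
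Suppose that $\varphi\in\mathcal A$ and measurable functions $r_1,r_2\ge0$ satisfy
\begin{equation}\label{eq:hyp}
|R_\varphi-R_\psi|\le\Lambda|\varphi-\psi|+r_1,\qquad
\bigl|\sqrt{J_\varphi}-\sqrt{J_\psi}\bigr|\le\Lambda|\varphi-\psi|+r_2\qquad\text{a.e.}
\end{equation}
\begin{itemize}
\item[i)] With $q\in(0,1)$ and $C$ depending only on $\Omega_2$, $\Lambda$ and the bi-Lipschitz constant of $\psi$,
\[
\|\varphi-\psi\|_q^2\le C\int_{\Omega_1}|\nabla\varphi|\,r_1^2+r_2^2\dx x .
\]
\item[ii)] If $\varphi$ is Lipschitz and $\varphi(\cO_1)=\cO_2$, then
$\|\varphi-\psi\|_{W^{1,2}}\le C(\|r_1\|_2+\|r_2\|_2)$,
where $C$ depends in addition on the Lipschitz constant of $\varphi$.
\end{itemize}
\end{theorem}

\begin{proof}
Let the diffeomorphism $F$ map $\Omega_2$ onto an open convex set $K$ of diameter one. Set
\[
g\coloneqq F\circ\varphi\circ(F\circ\psi)^{-1}\in W^{1,2}(K,\overline K),\qquad v\coloneqq g-\Id .
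\]
We transfer all functions from $\Omega_1$ to $K$ by the bi-Lipschitz map $F\circ\psi$.
Then $|v|$ is comparable to $|\varphi-\psi|$, and $|\nabla\varphi-\nabla\psi|\le C(|\nabla v|+|v|)$. So it suffices to estimate $v$.
Put $r\coloneqq(|\nabla\varphi|r_1^2+r_2^2)^{1/2}$.

\emph{Step 1: a pointwise inequality.}
By the chain rule, $\nabla g=TQST^{-1}$, where
\[
T\coloneqq\nabla F(\psi)R_\psi V_\psi^{1/2},\qquad
Q\coloneqq T^{-1}\nabla F(\varphi)R_\varphi V_\psi^{1/2},\qquad
S\coloneqq V_\psi^{-1/2}V_\varphi V_\psi^{-1/2}.
\]
The matrices $T,T^{-1},Q$ are bounded, and $S$ is symmetric positive definite with $|S|\le C|\nabla\varphi|$.
Let $\sigma\coloneqq\sqrt{\det S}=\sqrt{J_\varphi/J_\psi}$ and $j\coloneqq\sqrt{\det\nabla g}=\sigma\sqrt{\det Q}$.
We have $\det Q=\det\nabla F(\varphi)/\det\nabla F(\psi)=1+O(|v|)$. Hence \eqref{eq:hyp} yields
\begin{equation}\label{eq:QS}
|Q-\I|\le C(|v|+r_1),\qquad|\sigma-1|+|j-1|\le C(|v|+r_2).
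\end{equation}
We claim that, for some $\eps_0\in(0,1]$,
\begin{equation}\label{eq:trace}
2j-\tr\nabla g\le C(|v|^2+r^2)\qquad\text{a.e.\ on }\{|v|\le\eps_0\}.
\end{equation}
Suppose first that $|Q-\I|\le\frac12$. Then the symmetric part $Q_s$ satisfies $Q_s\ge\frac12\I$ and $0\le\det Q-\det Q_s\le|Q-\I|^2$.
By \eqref{eq:amgm}, $\tr\nabla g=\tr(Q_sS)\ge2\sigma\sqrt{\det Q_s}$, and therefore
\[
2j-\tr\nabla g\le C\sigma|Q-\I|^2\le C\sigma|v|^2+C\sigma r_1^2 .
\]
Using $\sigma\le C(1+r_2)$ in the first term and $\sigma\le C|\nabla\varphi|$ in the second, we get \eqref{eq:trace}.
If $|Q-\I|>\frac12$ and $\eps_0$ is small, then $r_1\ge c$ by \eqref{eq:QS}. In this case the left side of \eqref{eq:trace} is at most $C|\nabla\varphi|\le Cr^2$.

\emph{Step 2: a degree identity.}
For $\eps>0$, let $W\coloneqq\Id-v/\eps$. We claim that
\begin{equation}\label{eq:degree}
\int_{\{W\in K\}}\det\nabla W\dx z=|K| .
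\end{equation}
Assume first that $g\colon\overline K\to\overline K$ is smooth.
Since $z=(g(z)+\eps W(z))/(1+\eps)$, convexity shows that $W(z)\in K$ implies $z\in K$. Thus $W(\partial K)$ avoids $K$.
The same holds along the linear homotopy from $g$ to $\Id$, so $W$ has degree one at every point of $K$. Consequently,
\[
\int_K\eta(W)\det\nabla W\dx z=\int_K\eta\dx z,\qquad\eta\in C_c(K).
\]
By dilation and mollification, every $g\in W^{1,2}(K,\overline K)$ is a strong $W^{1,2}$ limit of smooth maps into $\overline K$, and the last identity passes to the limit.
Letting $\eta$ increase to $1_K$ gives \eqref{eq:degree}.

\emph{Step 3: proof of i).}
Let $\eps\le\eps_0$. On $\{W\in K\}$ we have $|v|=\eps|z-W|<\eps$. There, \eqref{eq:QS} and \eqref{eq:trace} give
\[
\eps^2\det\nabla W=(1+\eps-j)^2+(1+\eps)(2j-\tr\nabla g)\le\eps^2+C(\eps|v|+\eps r+r^2).
\]
We may assume that $\|r\|_2$ is finite. Fix $\delta>\|r\|_2$ and define
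\[
m(\eps)\coloneqq|\{|v|\ge\eps\}|,\qquad
M(\eps)\coloneqq\int_0^\eps m(t)\dx t=\int_{\{|v|<\eps\}}|v|\dx z+\eps m(\eps).
\]
We insert the pointwise bound into \eqref{eq:degree} and enlarge the domain of integration to $\{|v|<\eps\}$. For $\delta\le\eps\le\eps_0$, this gives
\[
\eps m(\eps)\le C_0\bigl(M(\eps)-\eps m(\eps)+\delta\bigr).
\]
In other words, $\eps M'\le\gamma(M+\delta)$ with $\gamma\coloneqq C_0/(1+C_0)<1$.
As $M(\delta)\le|K|\delta$, integration yields $M(\eps)\le C\delta(\eps/\delta)^\gamma$. Since $m(\eps)\le M(\eps)/\eps$, we obtain
\[
m(\eps)\le C(\delta/\eps)^{1-\gamma}.
\]
This bound is trivial for $\eps<\delta$. It extends to $\eps>\eps_0$, because $m$ is nonincreasing and vanishes for $\eps>1$.
With $q\coloneqq(1-\gamma)/2$, we conclude that
\[
\int_K|v|^q\dx z\le|K|\delta^q+q\int_\delta^\infty\eps^{q-1}m(\eps)\dx\eps\le C\delta^q .
\]
Now let $\delta$ decrease to $\|r\|_2$.

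\emph{Step 4: proof of ii).}
The eigenvalues $s_1,s_2$ of $S$ are now bounded. From
\[
\det(S-\I)=(\sigma-1)^2-(\sqrt{s_1}-\sqrt{s_2})^2,\qquad|s_l-\sigma|=\sqrt{s_l}\,|\sqrt{s_1}-\sqrt{s_2}|,
\]
we get $c|S-\I|^2\le-\det(S-\I)+C(\sigma-1)^2$.
Since $T^{-1}\nabla v\,T=S-\I+(Q-\I)S$, Young's inequality and \eqref{eq:QS} lead to
\[
c|\nabla v|^2\le-\det\nabla v+C(|v|^2+r_1^2+r_2^2)\qquad\text{a.e.\ in }K.
\]
As $g$ is onto, the area formula gives $\int_K\det\nabla g\ge|K|$.
By convexity, $\int_K\dv v=\int_{\partial K}(g(z)-z)\cdot n\le0$, where $n$ is the outer normal.
Hence $\det\nabla v=\det\nabla g-1-\dv v$ has a nonnegative integral, and
\[
\|v\|_{W^{1,2}}\le C(\|v\|_2+\|r_1\|_2+\|r_2\|_2).
\]
H\"older's inequality between $L^q$ and $L^4$ and the Sobolev embedding give $\|v\|_2\le\eta\|v\|_{W^{1,2}}+C_\eta\|v\|_q$ for every $\eta>0$. We absorb the first term and apply i) to the second.
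\end{proof}

\subsection{Application to EBSD Images}

We can now show that the images identify the transformation.

\begin{theorem}\label{thm:ebsd}
Let $\Omega_2$ be disc-like and $I_2$ rotation sensitive. Let $\psi\in\mathcal A$ be a bi-Lipschitz map of $\Omega_1$ onto $\Omega_2$ with $I_2\circ\psi=R_\psi I_1$ a.e.
Then there are $q\in(0,1)$ and $C>0$ such that
\[
\|\varphi-\psi\|_q^2\le C\int_{\Omega_1}|\nabla\varphi|\,d_\varphi^2+\bigl(\sqrt{J_\varphi}-\sqrt{J_\psi}\bigr)^2\dx x,\qquad\varphi\in\mathcal A .
\]
In particular, $\psi$ is the only solution of \eqref{eq:reg} in $\mathcal A$ with determinant $J_\psi$.
For $L$-Lipschitz maps $\varphi\in\mathcal A$ of $\cO_1$ onto $\cO_2$,
\[
\|\varphi-\psi\|_{W^{1,2}}\le C_L\bigl(\|d_\varphi\|_2+\|J_\varphi-J_\psi\|_2\bigr).
\]
\end{theorem}

\begin{proof}
Taking $R=R_\varphi R_\psi^\tT$, $y=\psi(x)$ and $y'=\varphi(x)$ in \eqref{eq:sens}, we get
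\begin{equation}\label{eq:angle}
|R_\varphi-R_\psi|\le\Lambda(d_\varphi+|\varphi-\psi|).
\end{equation}
So Theorem~\ref{thm:rigid} applies with $r_1=\Lambda d_\varphi$ and $r_2=|\sqrt{J_\varphi}-\sqrt{J_\psi}|\le C|J_\varphi-J_\psi|$.
\end{proof}

\begin{remark}
The determinant has to be known: if $I_1=I_2$ is constant, every gradient of a smooth uniformly convex function with values in $\cO_2$ solves \eqref{eq:reg}.
Conditions on the image and the domain are needed as well. For trivial $\mathcal S$ and $I_1(x)=I_2(x)=R(\arg x)$, every rotation about the origin solves \eqref{eq:reg}.
On a disc, this image is not rotation sensitive. On an annulus it is, but the domain is not disc-like.
\end{remark}

\section{Existence of the Transformation}\label{sec:exist}

Equation \eqref{eq:reg} cannot change the crystal direction that points along the specimen normal, so not every pair of images can be matched.
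For existence, we therefore consider \emph{in-plane images} $I_k=R(\theta_k)Q$ with a fixed orientation $Q$.
Throughout this section, $\Omega_1,\Omega_2$ are smooth and simply connected, and $\theta_k,\rho_k\in C^\infty(\cO_k)$ satisfy $\rho_k>0$ and $\int_{\Omega_1}\rho_1=\int_{\Omega_2}\rho_2$.
We consider the system
\begin{equation}\label{eq:sys}
R_\varphi=R(\theta_2\circ\varphi-\theta_1),\qquad(\rho_2\circ\varphi)J_\varphi=\rho_1 .
\end{equation}
Let $\ell$ be the counterclockwise arc length on $\partial\Omega_k$ and $\varkappa_k$ the curvature. The \emph{lattice curvature}
\[
\kappa_k\coloneqq\varkappa_k-\partial_\ell\theta_k
\]
is the rate at which the boundary turns relative to the crystal axes.

\begin{theorem}\label{thm:exist}
\begin{itemize}
\item[i)] If $\kappa_1>0$ and $\kappa_2>0$, then \eqref{eq:sys} is solved by a $C^\infty$ diffeomorphism $\varphi\colon\cO_1\to\cO_2$. It is the only solution in $\mathcal A$.
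\item[ii)] Suppose that $\kappa_k<0$ somewhere, for $k=1$ or $k=2$. Then, whatever the other data, there is a smooth positive $\rho_k$ of the right mass for which no $C^1$ diffeomorphism $\Omega_1\to\Omega_2$ solves \eqref{eq:sys}.
\end{itemize}
\end{theorem}

The choice $\theta_1=-\theta$, $\theta_2=0$ gives a finite strain version of the fact that an incompressible flow can be reconstructed from an arbitrary vorticity.

\begin{corollary}
Let $\Omega$ be a smooth bounded convex domain with curvature $\varkappa>0$.
Every $\theta\in C^\infty(\cO)$ with $\partial_\ell\theta>-\varkappa$ on $\partial\Omega$ is the rotation angle of exactly one area preserving diffeomorphism of $\cO$.
\end{corollary}

We prove part i) in the next three subsections, and part ii) in Appendix~\ref{app}.

\subsection{Lattice Frames}\label{sec:frames}

On $\cO_k$, define the complex one-form $\omega_k$ and, for $a\in\C$, the vector field $E_a$ by
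\[
\omega_k\coloneqq\rho_k^{1/2}e^{-i\theta_k}\,\mathrm dz,\qquad\omega_k(E_a)=a .
\]
Then $\mathrm d\omega_k=b_k\,\bar\omega_k\wedge\omega_k$ with a smooth function $b_k$.
For a real function $h$ on $\cO_k$, define $\D h\in\C$ by $E_ah=\D h\cdot a$, and set $\D^2h(a,b)\coloneqq E_aE_bh=(E_a\D h)\cdot b$.

We first record that the orbits of $E_a$ are never trapped. This is why no interior condition is needed.
Extend $\theta_k$ and $\log\rho_k$ to smooth functions with compact support in an open disc $B\supset\cO_k$, and let $\Phi^a_t$ be the flow of $E_a$.

\begin{lemma}\label{lem:escape}
For $|a|=1$, every orbit of $E_a$ is a properly embedded line that is straight outside $B$.
There is a smooth function $G_0(x,a)$ on $B\times\mathbb S^1$, even in $a$, with $\D_x^2G_0(a,a)=1$ on $\cO_k$.
\end{lemma}

\begin{proof}
The field $E_a$ has no zero and hence no periodic orbit. By the Poincar\'e--Bendixson theorem, all half-orbits are unbounded.
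Outside $B$ the field is constant, so an orbit that has left $\overline B$ never returns.
This proves the first claim. It also shows that the times $t$ with $\Phi_t^a(x)\in B$ are bounded, locally uniformly in $(x,a)\in B\times\mathbb S^1$.
Choose $\eta\in C_c^\infty(B)$ with $\eta=1$ on $\cO_k$, and set
\[
G_0(x,a)\coloneqq\frac12\int_\R|t|\,\eta(\Phi^a_t(x))\dx t .
\]
This function is smooth and even in $a$. Replacing $x$ by $\Phi^a_{t'}(x)$ replaces $|t|$ by $|t-t'|$, so $E_aE_aG_0=\eta$.
\end{proof}

Now let $\varphi\colon\cO_1\to\cO_2$ be a $C^2$ diffeomorphism solving \eqref{eq:sys}.
We pull back all functions and forms from $\cO_2$ by $\varphi$ without changing their names.
Constants, including those in $O(\cdot)$, depend on the data but not on $\varphi$.
The system \eqref{eq:sys} says that
\[
\omega_2=U\omega_1,\qquad U\coloneqq\sqrt{\rho_2/\rho_1}\,R(-\theta_2)\nabla\varphi\,R(\theta_1),
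\]
where $U$ is symmetric positive definite with $\det U=1$.
The matrix $(U-\I)(U+\I)^{-1}$ is symmetric and trace free, with eigenvalues in $(-1,1)$. So it acts as $a\mapsto\overline{\mu a}$ for some $\mu\in\C$ with $|\mu|<1$.
With $\omega\coloneqq\frac12(\omega_1+\omega_2)$ and $s\coloneqq1-|\mu|^2$, we obtain
\begin{equation}\label{eq:forms}
\omega_1=\omega-\overline{\mu\omega},\qquad\omega_2=\omega+\overline{\mu\omega},\qquad\bar\omega_k\wedge\omega_k=s\,\bar\omega\wedge\omega .
\end{equation}
The eigenvalues of $U$ are $(1\pm|\mu|)/(1\mp|\mu|)$. Our main task is therefore to bound $s$ from below.

We equip $\cO_1$ with the metric $|\omega|^2$ and write $X^\perp$ for the quarter turn of a vector, $\omega(X^\perp)=i\omega(X)$. By \eqref{eq:forms},
\begin{equation}\label{eq:perp}
\omega_1(X^\perp)=i\omega_2(X),\qquad\omega_2(X^\perp)=i\omega_1(X).
\end{equation}
Define an orthonormal frame by $\omega(X_1)=1$ and $\omega(X_2)=i$, and put
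\[
Z\coloneqq\tfrac12(X_1-iX_2),\qquad L\coloneqq X_1X_1+X_2X_2=4Z\bar Z-i[X_1,X_2].
\]
Since $\mathrm d\omega=\frac12(b_1+b_2)s\,\bar\omega\wedge\omega$, the commutator $[X_1,X_2]$ has bounded length.
Taking the exterior derivative of $\mu\omega=\frac12(\bar\omega_2-\bar\omega_1)$ and using $\mathrm d\mu=(Z\mu)\omega+(\bar Z\mu)\bar\omega$, we arrive at the basic equation
\begin{equation}\label{eq:dbar}
\bar Z\mu=sP,\qquad P\coloneqq\tfrac12\bigl(\bar b_1-\bar b_2-\mu(b_1+b_2)\bigr).
\end{equation}
Thus $\mu$ is holomorphic up to an error that vanishes as the map degenerates.

By \eqref{eq:forms} and \eqref{eq:dbar}, $\sum_lX_l(\omega_k(X_l))=2(-1)^kZ\bar\mu=2(-1)^ks\bar P$.
For a smooth function $h$ on $\cO_k$ we have $X_lh=\D h\cdot\omega_k(X_l)$, and hence
\begin{equation}\label{eq:L}
Lh=\sum_{l=1}^2\D^2h\bigl(\omega_k(X_l),\omega_k(X_l)\bigr)+2(-1)^ks\,\bar P\cdot\D h .
\end{equation}
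In particular, $X_lh$ and $Lh$ are bounded independently of $\varphi$.
The sum in \eqref{eq:L} has the same value for every orthonormal frame.

Finally, we describe the boundary.
Let $t_k$ be $e^{-i\theta_k}$ times the counterclockwise Euclidean unit tangent of $\partial\Omega_k$, and let $n_k\coloneqq-it_k$. Then
\begin{equation}\label{eq:frenet}
E_{t_k}t_k=i\hat\kappa_kt_k,\qquad\hat\kappa_k\coloneqq\rho_k^{-1/2}\kappa_k .
\end{equation}
Let $\tau$ be the counterclockwise unit tangent of $\partial\Omega_1$ in the metric $|\omega|^2$, and let $\nu\coloneqq-\tau^\perp$ be the outer normal.
By \eqref{eq:forms} and \eqref{eq:perp}, there are functions $p_k\in(0,2)$ with $p_1+p_2\ge2$ such that
\begin{equation}\label{eq:bdry}
\omega_k(\tau)=p_kt_k,\qquad\omega_1(\nu)=p_2n_2,\qquad\omega_2(\nu)=p_1n_1,\qquad s=\omega_1(\tau)\cdot\omega_2(\tau)=p_1p_2\chi ,
\end{equation}
where $\chi\coloneqq t_1\cdot t_2=n_1\cdot n_2$.

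\subsection{A Priori Estimates}

In the next two lemmas, $\kappa_1,\kappa_2>0$ and $\varphi$ is a smooth diffeomorphism solving \eqref{eq:sys}.

\begin{lemma}\label{lem:oblique}
We have $\chi\ge c$ on $\partial\Omega_1$.
\end{lemma}

\begin{proof}
Choose smooth functions $h_k$ that are negative in $\Omega_k$, with $h_k=0$ and $\D h_k=n_k$ on $\partial\Omega_k$.
By \eqref{eq:frenet}, $\D^2h_k(t_k,t_k)=\hat\kappa_k>0$.
Replacing $h_k$ by $(e^{Nh_k}-1)/N$ adds $N(n_k\cdot a)^2$ to $\D^2h_k(a,a)$ on the boundary.
Let $P_0\coloneqq\|b_1\|_\infty+\|b_2\|_\infty\ge|P|$.
For large $N$ and small $\delta>0$, the symmetric part $H_k$ of $\D^2h_k$ then satisfies
\[
H_k\ge c\,\I,\qquad\sqrt{\det H_k}\ge2P_0|\D h_k|\qquad\text{on }\{-\delta\le h_k\le0\}.
\]
The vectors $\omega_k(X_1),\omega_k(X_2)$ span a parallelogram of area $s$. By \eqref{eq:amgm}, the sum in \eqref{eq:L} is thus at least $2s\sqrt{\det H_k}$, and half of it absorbs the last term in \eqref{eq:L}.
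As $\sum_l|\omega_k(X_l)|^2\ge2$, we get $Lh_k\ge c$ where $h_k\ge-\delta$.

Extend $\chi$ to $\cO_1$ by $\chi\coloneqq\D h_1\cdot\D h_2$. By \eqref{eq:L} and the product rule, $|\chi|+|L\chi|\le C$.
Consider $\Psi\coloneqq\chi-A(h_1+h_2)$ with a large constant $A$.
Where $h_1+h_2>-\delta$, we have $L\Psi<0$. Elsewhere $\Psi>1$, whereas $\Psi=\chi\le1$ on the boundary.
So $\Psi$ attains its minimum at a boundary point, which also minimizes $\chi$ on $\partial\Omega_1$.
At this point, \eqref{eq:bdry} gives
\[
0\ge\nu\Psi=p_2\D^2h_1(n_2,n_2)+p_1\D^2h_2(n_1,n_1)-A(p_1+p_2)\chi\ge(p_1+p_2)(c-A\chi).
\]
Hence $\chi\ge c/A$.
\end{proof}

The next lemma is the core of the existence proof.

\begin{lemma}\label{lem:gradient}
We have $s\ge c$ on $\cO_1$. Consequently, $|\nabla\varphi|+|(\nabla\varphi)^{-1}|\le C$.
\end{lemma}

\begin{proof}
For $\mu\ne0$, let $a(\mu)$ be a square root of $-\bar\mu/|\mu|$. Take $G_0$ from Lemma~\ref{lem:escape} with $k=1$.
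Since $G_0$ is even in $a$, there is a smooth function $G(x,\mu)$ on $\cO_1\times\{|\mu|\le1\}$ that equals $G_0(x,a(\mu))$ for $|\mu|\ge\frac12$.
With a constant $A$ to be chosen, let $x_0$ be a maximum point of
\[
\Psi(x)\coloneqq-\log s(x)+A\,G(x,\mu(x)).
\]
As $G$ is bounded, it suffices to prove $s(x_0)\ge c$. We may therefore assume that $s(x_0)$ is small, and in particular that $|\mu|>\frac12$ near $x_0$.

\emph{Case 1: $x_0$ is an interior point.}
Put $N\coloneqq|Z\mu|/s$. By \eqref{eq:dbar}, $|X_l\mu|\le Cs(1+N)$.
Inserting this into $L\mu=4Z(sP)-i[X_1,X_2]\mu$ gives $|L\mu|\le Cs(1+N)$.
Further,
\[
-Ls=2\,\mu\cdot L\mu+2\sum_l|X_l\mu|^2\ge-Cs(1+N),\qquad Zs=-\bar\mu Z\mu-\mu s\bar P .
\]
The second identity implies $2|Zs|/s\ge N-C$. Therefore, with a constant $C_1$ independent of $A$,
\begin{equation}\label{eq:logs}
L(-\log s)=-\frac{Ls}{s}+\frac{4|Zs|^2}{s^2}\ge\frac{N^2}4-C_1 .
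\end{equation}
To treat $G$, let $X$ be the unit vector at $x_0$ with $\omega(X)=a\coloneqq a(\mu(x_0))$.
By \eqref{eq:forms}, $\omega_1(X)=(1+|\mu|)a$ and $\omega_1(X^\perp)=(1-|\mu|)ia$.
Evaluating \eqref{eq:L} in the frame $X,X^\perp$ and using Lemma~\ref{lem:escape}, we find $L[G(\cdot,\mu(x_0))]\ge1-Cs$ at $x_0$.
The other terms produced by the chain rule are bounded by
\[
C\sum_l\bigl(|X_l\mu|+|X_l\mu|^2\bigr)+C|L\mu|\le Cs(1+N^2).
\]
We now fix $A\coloneqq C_1+1$. Together with \eqref{eq:logs}, we obtain at $x_0$
\[
0\ge L\Psi\ge1+\frac{N^2}4-Cs(1+N^2).
\]
This implies $s(x_0)\ge c$.

\emph{Case 2: $x_0$ is a boundary point.}
Put $\xi\coloneqq(\tau\mu)/\mu$. By \eqref{eq:dbar}, $(\nu\mu)/\mu=-i\xi+O(s)$.
For every vector $X$ we have $sX(-\log s)=2|\mu|^2\operatorname{Re}((X\mu)/\mu)$. Moreover, the derivatives of $G(x,\mu(x))$ along $\tau$ and $\nu$ are $O(1+|\xi|)$.
Hence the conditions $\tau\Psi=0$ and $\nu\Psi\ge0$ at $x_0$ give
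\begin{equation}\label{eq:xi1}
|\operatorname{Re}\xi|\le Cs(1+|\xi|),\qquad\operatorname{Im}\xi\ge-Cs(1+|\xi|).
\end{equation}
We show that the boundary condition forces $\mu$ to turn in the opposite direction.
Choose $\{k,k'\}=\{1,2\}$ with $p_k\ge p_{k'}$ at $x_0$, and set $\lambda\coloneqq p_{k'}/p_k$ and $\zeta\coloneqq t_{k'}\bar t_k$.
At $x_0$ we have $p_k\ge1$, and $\lambda\le s/\chi\le Cs$ by \eqref{eq:bdry} and Lemma~\ref{lem:oblique}.
Along the boundary,
\[
\mu=\frac{p_2\bar t_2-p_1\bar t_1}{p_1t_1+p_2t_2}=(-1)^k\,\bar t_k^{\,2}\,\frac{1-\lambda\bar\zeta}{1+\lambda\zeta}.
\]
By \eqref{eq:frenet}, $\tau t_l=ip_l\hat\kappa_lt_l$ for $l=1,2$, so $\tau\zeta$ is bounded. Logarithmic differentiation yields
\[
\xi=-2ip_k\hat\kappa_k-\frac{2\chi\,\tau\lambda}{(1-\lambda\bar\zeta)(1+\lambda\zeta)}+O(\lambda).
\]
The denominator is $1+O(s)$. The numerator is real, and by the same identity its modulus is at most $C(1+|\xi|)$. Thus
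\begin{equation}\label{eq:xi2}
\operatorname{Im}\xi\le-2\hat\kappa_k+Cs(1+|\xi|).
\end{equation}
From \eqref{eq:xi1} and \eqref{eq:xi2} we first get $|\xi|\le Cs(1+|\xi|)$, so $|\xi|\le1$ for small $s$. Comparing the two bounds on $\operatorname{Im}\xi$ then gives $\hat\kappa_k\le Cs$, that is, $s(x_0)\ge c$.
\end{proof}

Higher regularity follows from scalar estimates and needs no sign condition on $\kappa_k$.

\begin{lemma}\label{lem:higher}
Let $\varphi\colon\cO_1\to\cO_2$ be a $C^{2,1/2}$ diffeomorphism solving \eqref{eq:sys} with $s\ge s_0>0$.
Then $\varphi$ is smooth, and each norm $\|\varphi\|_{C^m(\cO_1)}$ is bounded in terms of $m$, $s_0$ and the data.
\end{lemma}

\begin{proof}
Let $h_2$ be a smooth defining function of $\Omega_2$.
Applying \eqref{eq:L} to the coordinates of $\Omega_1$ shows that the Euclidean coefficients of $L$ are smooth functions of $(x,\varphi,\mu)$. The ellipticity constants are controlled by $s_0$.
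Now apply \eqref{eq:L} to $h_2$ and to the coordinates of $\Omega_2$. It follows that each $u\in\{\varphi_1,\varphi_2,h_2\circ\varphi\}$ solves a uniformly elliptic equation
\[
\tr\bigl(A(x,\varphi,\mu)\nabla^2u\bigr)=f_u(x,\varphi,\mu)
\]
with $A$ and $f_u$ smooth for $|\mu|<1$.
Theorem~\ref{thm:nir} bounds $\varphi$ in $C^{1,\gamma}$ on compact subsets and $h_2\circ\varphi$ in $C^{1,\gamma}(\cO_1)$.

Since $\nabla\varphi$ is bounded, $n\coloneqq(\D h_2)\circ\varphi$ is bounded away from zero in a boundary strip of fixed width.
Let $b\coloneqq\D(h_2\circ\varphi)=Un$, where $\D$ now refers to the frame of $\Omega_1$.
A symmetric positive definite matrix of determinant one is determined by its value on one nonzero vector:
\begin{equation}\label{eq:U}
U=\frac{b\otimes b+(in)\otimes(in)}{b\cdot n}.
\end{equation}
Hence $U$ is bounded in $C^{0,\gamma}$ in the strip, and $\varphi$ is bounded in $C^{1,\gamma}(\cO_1)$.

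Suppose that $\varphi$ is bounded in $C^{m,\gamma}(\cO_1)$. Then $\mu$ is bounded in $C^{m-1,\gamma}(\cO_1)$.
Schauder theory gives $C^{m+1,\gamma}$ regularity and bounds for $\varphi$ in the interior and for $h_2\circ\varphi$ up to the boundary. By \eqref{eq:U}, they hold for $\varphi$ on $\cO_1$. The claim follows by induction.
\end{proof}

\subsection{Continuation from Conformal Maps}

Solutions persist under perturbations of the data. Again, no sign condition is needed.

\begin{lemma}\label{lem:open}
Let the data $(\theta_k^t,\rho_k^t)$ depend smoothly on $t$ and have equal masses for each $t$.
If \eqref{eq:sys} is solved for $t=0$ by a smooth diffeomorphism $\varphi\colon\cO_1\to\cO_2$, then it is solved for small $|t|$ by smooth diffeomorphisms $\varphi_t$, and $\varphi_t\to\varphi$ in $C^\infty$ as $t\to0$.
\end{lemma}

\begin{proof}
Extend the data and a defining function $h_2$ to a neighborhood of $\cO_2$.
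For $(\phi,\gamma)$ near $(\varphi,0)$ in $C^{2,1/2}(\cO_1,\R^2)\times\R$, consider
\[
\mathcal F_t(\phi,\gamma)\coloneqq\Bigl(\arg\bigl(e^{i(\theta_1^t-\theta_2^t\circ\phi)}\partial_z\phi\bigr),\ \log\frac{(\rho_2^t\circ\phi)J_\phi}{\rho_1^t}-\gamma,\ h_2\circ\phi|_{\partial\Omega_1}\Bigr).
\]
This is a smooth map into $C^{1,1/2}(\cO_1)^2\times C^{2,1/2}(\partial\Omega_1)$ with $\mathcal F_0(\varphi,0)=0$.
Write a variation of $\varphi$ as $v\circ\varphi$, and let $\Gamma\coloneqq(\nabla\varphi\nabla\varphi^\tT)^{1/2}\circ\varphi^{-1}$.
On $\cO_2$, the linearized equations read
\[
\frac{\tr(R(-\frac\pi2)\nabla v\,\Gamma)}{\tr\Gamma}-v\cdot\nabla\theta_2=f_1,\qquad
\frac{\dv(\rho_2v)}{\rho_2}-\dot\gamma=f_2,\qquad
v\cdot\nabla h_2|_{\partial\Omega_2}=f_3 .
\]
The last two equations determine $\dot\gamma$ by the divergence theorem. For this $\dot\gamma$, a Neumann problem provides a particular solution $v_0=\nabla p\in C^{2,1/2}$ of both.
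As $\Omega_2$ is simply connected, their general solution is $v=v_0+\rho_2^{-1}R(\frac\pi2)\nabla H$, where $H\in C^{3,1/2}(\cO_2)$ vanishes on the boundary.
The first equation becomes
\[
\frac{\tr(\Gamma\nabla^2H)}{\rho_2\tr\Gamma}+b\cdot\nabla H=\tilde f_1
\]
with smooth $b$ and $\tilde f_1\in C^{1,1/2}$.
This elliptic Dirichlet problem has no zeroth order term and is therefore uniquely solvable.

So the linearization is invertible, and the implicit function theorem gives zeros $(\varphi_t,\gamma_t)\to(\varphi,0)$ of $\mathcal F_t$.
For small $|t|$, the map $\varphi_t$ is an embedding that sends $\partial\Omega_1$ into $\partial\Omega_2$, and hence a diffeomorphism onto $\cO_2$.
Equality of the masses forces $\gamma_t=0$. Lemma~\ref{lem:higher} gives smoothness and uniform bounds in every $C^m$, and thus convergence in $C^\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist} i)]
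Let $F_k$ be a Riemann map of $\Omega_k$ onto the unit disc, and set $\theta_k^0\coloneqq-\arg F_k'$ and $\rho_k^0\coloneqq|F_k'|^2$.
For these data, both masses equal $\pi$, the lattice curvatures are $|F_k'|>0$, and $F_2^{-1}\circ F_1$ solves \eqref{eq:sys}.
For $t\in[0,1]$, put
\[
\theta_k^t\coloneqq(1-t)\theta_k^0+t\theta_k,\qquad\rho_k^t\coloneqq(1-t)\rho_k^0+t\rho_k .
\]
The masses remain equal and the lattice curvatures remain positive.
The functions $h_k$ and $G$ can be chosen to depend smoothly on $t$, so the constants in Lemmas~\ref{lem:oblique}--\ref{lem:higher} are uniform in $t$.

Consider the set of $t\in[0,1]$ for which a smooth diffeomorphism solves \eqref{eq:sys}. It contains $0$, and it is open by Lemma~\ref{lem:open}.
By Lemmas~\ref{lem:gradient} and~\ref{lem:higher}, the solutions and their inverses are bounded in every $C^m$, so the set is closed. Hence it contains $1$.

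Finally, call this solution $\psi$, and let $\varphi\in\mathcal A$ be any solution.
Since $\theta_2$ and $\rho_2^{-1/2}$ are Lipschitz, \eqref{eq:hyp} holds with $r_1=r_2=0$. Theorem~\ref{thm:rigid} gives $\varphi=\psi$.
\end{proof}

\section{Consequences for the Variational Models}\label{sec:models}

For measured images $\tilde I_1,\tilde I_2$ and fixed $\beta>0$, the energy proposed in \cite{G} is
\[
\mathcal E_\alpha(\varphi)\coloneqq\int_{\Omega_1}d(R_\varphi\tilde I_1,\tilde I_2\circ\varphi)+\beta f(J_\varphi)\dx x+\mathcal R_\alpha(\varphi),\qquad\varphi\in\BV(\Omega_1,\cO_2).
\]
Here $f(t)=t+1/t$ for $t>0$ and $f(t)=\infty$ otherwise, and $\nabla\varphi$ is the density of the absolutely continuous part of $D\varphi$.
In the $\TV^2$ model, $\mathcal R_\alpha(\varphi)=\alpha\TV(\nabla\varphi)$ for $\varphi\in W^{1,1}$, and $\mathcal R_\alpha=\infty$ otherwise.
In the total generalized variation (TGV) model,
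\[
\mathcal R_\alpha(\varphi)=\inf_{w\in\BV}\ \alpha_1|D\varphi-w\dx x|(\Omega_1)+\alpha\TV(w).
\]
We work with almost minimizers, so the infimum of $\mathcal E_\alpha$ need not be attained.

\begin{theorem}\label{thm:recover}
In the setting of Theorem~\ref{thm:ebsd}, assume that $J_\psi=1$ and $\nabla\psi\in\BV$.
For $\alpha\in(0,1]$, let the measured images satisfy $\|d(\tilde I_1,I_1)\|_1+\sup d(\tilde I_2,I_2)\le\alpha$, and let $\mathcal E_\alpha(\varphi_\alpha)\le\inf\mathcal E_\alpha+\alpha$.
In the TGV model, let $\alpha/\alpha_1\to0$ as $\alpha\to0$.
Then $\varphi_\alpha\to\psi$ in the norm of $\BV$ as $\alpha\to0$.
In the $\TV^2$ model, moreover, $\|\varphi_\alpha-\psi\|_q\le C\alpha^{1/4}$.
\end{theorem}

\begin{proof}
We have $f(t)-2=(t-1)^2/t\ge(\sqrt t-1)^2$. Comparison with $\psi$ therefore gives
\begin{equation}\label{eq:energy}
\int_{\Omega_1}d_{\varphi_\alpha}+\beta\bigl(\sqrt{J_{\varphi_\alpha}}-1\bigr)^2\dx x+\mathcal R_\alpha(\varphi_\alpha)\le C\alpha ,
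\end{equation}
where $d_{\varphi_\alpha}$ refers to the exact images.
In both models, we obtain fields $w_\alpha$ with $\TV(w_\alpha)\le C$ and $|D\varphi_\alpha-w_\alpha\dx x|(\Omega_1)\to0$. In the $\TV^2$ model, $w_\alpha=\nabla\varphi_\alpha$.
Fix $\eta\in C_c^\infty(\Omega_1)$ with $\int\eta=1$. Since the $\varphi_\alpha$ are uniformly bounded, integration by parts bounds $\int\eta w_\alpha$.
By the Poincar\'e and Sobolev inequalities \cite[Ch.~3]{AFP}, the $w_\alpha$ are bounded in $\BV$ and in $L^2$.

Thus every sequence $\alpha\to0$ has a subsequence along which $w_\alpha\to w\in L^2$ and $\varphi_\alpha\to\varphi$ in $L^1$.
Then $D\varphi_\alpha\to w\dx x$ in total variation. So $\varphi\in W^{1,2}$, and $\varphi_\alpha\to\varphi$ in the norm of $\BV$.
Along a further subsequence, $\varphi_\alpha\to\varphi$, $\nabla\varphi_\alpha\to\nabla\varphi$, $J_{\varphi_\alpha}\to1$ and $d_{\varphi_\alpha}\to0$ a.e.
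Hence $J_\varphi=1$, and the pointwise inequality \eqref{eq:angle} for $\varphi_\alpha$ yields $|R_\varphi-R_\psi|\le\Lambda|\varphi-\psi|$.
By Theorem~\ref{thm:rigid}, $\varphi=\psi$. This proves convergence of the whole family.

In the $\TV^2$ model, $\varphi_\alpha\in\mathcal A$ and $\|\nabla\varphi_\alpha\|_2\le C$.
As $d$ is bounded, the Cauchy--Schwarz inequality and \eqref{eq:energy} give $\int|\nabla\varphi_\alpha|d_{\varphi_\alpha}^2\le C\alpha^{1/2}$. The rate follows from Theorem~\ref{thm:ebsd}.
\end{proof}

The data term is not convex. Nevertheless, for in-plane images it creates no false minima among diffeomorphisms.

\begin{theorem}\label{thm:local}
Let $\Omega_k$ and $I_k=R(\theta_k)Q$ be as in Section~\ref{sec:exist}, with trivial $\mathcal S$.
Consider $\mathcal E_0(\varphi)\coloneqq\int_{\Omega_1}d_\varphi+\beta f(J_\varphi)\dx x$ on the orientation preserving diffeomorphisms $\cO_1\to\cO_2$, with the $C^\infty$ topology.
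Then $\mathcal E_0$ has at most one local minimizer. It is global, satisfies \eqref{eq:reg} and has constant determinant. It exists if $\kappa_1,\kappa_2>0$.
\end{theorem}

\begin{proof}
Any such diffeomorphism $\varphi$ solves \eqref{eq:sys} if we take $\rho_2=1$ and replace $\theta_1,\rho_1$ by $\tilde\theta\coloneqq\theta_2\circ\varphi-\arg\partial_z\varphi$ and $\tilde\rho\coloneqq J_\varphi$. In these terms,
\[
\mathcal E_0(\varphi)=\int_{\Omega_1}\sqrt2\,\dist(\tilde\theta-\theta_1,2\pi\mathbb Z)+\beta f(\tilde\rho)\dx x .
\]
By Lemma~\ref{lem:open}, every smooth variation of $\tilde\theta$, and every mass preserving one of $\tilde\rho$, is realized by diffeomorphisms near $\varphi$.
If the distance does not vanish identically, there is a small disc on which it lies in $(0,\pi)$ or is identically $\pi$. Adding to $\tilde\theta$ a small bump of suitable sign in that disc lowers the energy.
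If $\tilde\rho$ is not constant, moving it towards its mean lowers the energy, since $f$ is strictly convex.
Hence a local minimizer solves \eqref{eq:sys} with $\rho_1=|\Omega_2|/|\Omega_1|$ and $\rho_2=1$.
Such a solution is a global minimizer by Jensen's inequality. It is unique by Theorem~\ref{thm:rigid}, and it exists for $\kappa_1,\kappa_2>0$ by Theorem~\ref{thm:exist}.
\end{proof}

\section{Conclusions}\label{sec:concl}

The reorientation rule \eqref{eq:reg} is more than a correction of pixel values.
Together with the change of area, it is an elliptic system that determines a planar deformation, even where the images are constant.
For smooth in-plane orientations, it is solvable under a condition on the boundaries alone, and conformal maps and Brenier maps are both special solutions.

Several questions remain.
Our uniqueness theorem assumes a bi-Lipschitz ground truth, so it does not cover cracks, and we have not optimized the exponent $q$.
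Existence is not settled for discontinuous orientations or in the borderline case $\min\kappa_k=0$.
Both main proofs use the plane in an essential way, and we make no claim about three-dimensional data.

\appendix
\section{Proof of Theorem \ref{thm:exist} ii)}\label{app}

The inverse of a solution solves \eqref{eq:sys} with the indices exchanged. So we may assume that $\kappa_2(y_0)<0$.
In the target plane, we use the fields $E_a=e^{i\theta_2}a$, extended as in Lemma~\ref{lem:escape}. A change of density would only reparametrize their orbits.

\emph{An arc outside the domain.}
Let $h_2$ be a defining function of $\Omega_2$, negative inside, and let $b\coloneqq t_2(y_0)$.
By \eqref{eq:frenet}, $E_bh_2=0$ and $E_bE_bh_2<0$ at $y_0$.
So there is $r>0$ such that, for all $y$ near $y_0$, the function $t\mapsto h_2(\Phi^b_t(y))$ is strictly concave on $[-r,r]$ and negative at $\pm r$.
Choose such a $y$ outside $\cO_2$. Its orbit $\mathcal L$ contains two points $y_-,y_+\in\partial\Omega_2$ such that the open arc between them does not meet $\cO_2$.

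\emph{A monotonicity property.}
For $|a|=1$, the orbit of $E_{ia}$ through a point $y$ divides the plane into two parts. Let $\Pi(y,a)$ be the closed part into which $E_a$ points.
These orbits depend continuously on $(y,a)$ as Jordan curves in the Riemann sphere. Hence the relation $y'\in\Pi(y,a)$ is closed.
Let $\varphi$ be a $C^1$ solution, and let $x'$ be reached from $x$ along a forward orbit of the field $E_a$ of $\Omega_1$, staying within $\Omega_1$.
Along the image of this arc, $\omega_2$ takes the value $Ua$ on the velocity, and $a\cdot Ua>0$. So the image can cross $\partial\Pi(\varphi(x),a)$ only inwards, which gives
\begin{equation}\label{eq:mono}
\varphi(x')\in\Pi(\varphi(x),a).
\end{equation}

\emph{The contradiction.}
Choose smooth positive densities $\rho_2^n$ of the right mass that converge weakly to two equal point masses at $y_\pm$. Suppose that each admits a solution $\varphi_n$ that is a $C^1$ diffeomorphism.
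Then $\dist(\varphi_n,\{y_-,y_+\})\to0$ in measure.
Fix a compact connected set $K\subset\Omega_1$ that carries three quarters of the mass of $\rho_1$.
For large $n$, the connected set $\varphi_n(K)$ comes close to both $y_-$ and $y_+$. It therefore contains a point $\varphi_n(x_n)$, $x_n\in K$, at equal distance from them.
Along a subsequence, $\varphi_n(x_n)\to y\in\cO_2\setminus\{y_-,y_+\}$.

Fix a unit vector $a$ and a small $r>0$.
The map $a'\mapsto\Phi_1^{a'}(x)$ is a local diffeomorphism at $a'=0$, uniformly in $x\in K$. So for every $\eps>0$, the sectors
\[
\{\Phi_t^{a'}(x_n):0<t<r,\ |a'|=1,\ |a'-a|<\eps\}\subset\Omega_1
\]
have measure bounded below independently of $n$.
They therefore contain points $x_n'$ with $\dist(\varphi_n(x_n'),\{y_-,y_+\})\to0$.
We apply \eqref{eq:mono} and let first $n\to\infty$ and then $\eps\to0$. This shows that $\Pi(y,a)$ contains $y_-$ or $y_+$, for every unit vector $a$.

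If $y\notin\mathcal L$, then $\mathcal L$ does not meet the orbit of $E_b$ through $y$, and so it misses one of the sets $\Pi(y,\pm ib)$. This is impossible, so $y\in\mathcal L$.
Further, $\mathcal L$ crosses $\partial\Pi(y,b)$ only inwards, and hence only at $y$.
Taking $a=\pm b$ shows that $y$ lies on $\mathcal L$ strictly between $y_-$ and $y_+$. This contradicts $y\in\cO_2$. \qed

\end{document}
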